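# Optimal Hölder exponents for recovering Lipschitz in-context maps from support-preserving maps between measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer assigns an output to each token through an in-context map $G(\mu,x)$, and it acts on token distributions through the push forward $f_G(\mu)=G(\mu)_\#\mu$. Furuya, de Hoop and Lassas showed that a continuous $G$ can be reconstructed from $f_G$, although $f_G$ does not record which token went where. We determine how stable this reconstruction is when $G$ has a bounded Lipschitz constant. Suppose that the tokens lie in $[0,1]^d$ and that $f_G$ is known up to an error $\epsilon$ in $W_1$ on all probability measures. The worst-case uniform error in $G$ then has order $\epsilon^{1/2}$ for $d=1$, order $\epsilon^{1/3}$ up to a logarithmic factor for $d=2$, and order $\epsilon^{1/3}$ for every $d\ge3$. We also find the optimal exponent for every $W_p$, $1\le p<\infty$. The main examples are pairs of maps that arrange the tokens of one prompt in opposite orders while producing almost the same distribution on every input. They are built from Whitney's counterexample to Sard's theorem. For $W_1$, the exponent becomes $1/(d+1)$ in the worst case over compact token sets in the cube, and $1/2$ on the cube if one of the maps is a Vlasov flow with Lipschitz velocity.

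## 1 Introduction

Transformers [17] process any number of tokens with one set of parameters. Without masking, they depend on the context only through the empirical distribution $\mu$ of the tokens, so they have two descriptions. The in-context map $G(\mu,x)$ gives the output of the token $x$. The map between measures $f_G(\mu)=G(\mu)_\#\mu$ gives only the distribution of the outputs. We ask how accurately the second description determines the first. The question arises whenever a model is fitted to unlabeled point clouds, as in measure-to-measure regression [16], and is then used to follow individual particles.

**Transformers as maps between measures.** Attention was formulated on probability measures in [18, 14], and transformers were shown in [8] to approximate all continuous in-context maps on compact token sets. Furuya, de Hoop and Lassas [7] characterized the maps $f_G$ with continuous $G$. These are the continuous support-preserving maps whose derivative has a uniformly continuous regular part $\overline{\mathcal D}_f$. Moreover, $G$ is Lipschitz exactly when $\overline{\mathcal D}_f$ is. Their identity
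$$\overline{\mathcal D}_{f_G}(\mu,x,\psi)=\psi(G(\mu,x))$$
recovers $G$ by adding an infinitesimal atom at $x$. They point out that their method is not quantitative.

Lavenant and Savaré [12] proved that, on a length space, a Wasserstein-Lipschitz map which does not split atoms has a representative that is continuous, and uniquely determined, on the supports of the inputs. Approximation of more general operators by push forwards is studied in [10].

**Stability and identifiability.** The stability estimates for transformers in [3, 5, 1] concern the forward problem: they bound the change of the output when the input measure changes. For the inverse problem, a single push forward cannot distinguish maps that differ by a measure-preserving transformation. Several input measures can remove this ambiguity when the map does not depend on the context [15, 2]. An in-context map, however, can adapt to each input measure. We know of no earlier rate, upper or lower, for recovering such a map from $f_G$.

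### 1.1 Our contributions

We give a quantitative form of the reconstruction in [7] for maps with a bounded Lipschitz constant, and we construct examples which show that its exponent cannot be improved. Theorem 1 determines the exponent on $[0,1]^d$ for every $d$ and every finite $p$. The bounds match up to constants unless $d=p+1$, where a logarithmic factor remains.

For $W_1$ the exponent is $1/3$ in every dimension $d\ge2$. This independence of the dimension is lost if arbitrary compact token sets are allowed (Proposition 2). It is also lost if the Lipschitz bound is imposed only on $f_G$, as in [12] (Proposition 3).

Finally, for $W_1$, we show that the lower bounds hold for Lipschitz ReLU transformers with one attention layer and unrestricted width. For Vlasov flows with Lipschitz velocity and initial tokens in the cube, the optimal exponent is $1/2$.

### 1.2 Notation

Throughout, $1\le p<\infty$, the set $\Omega\subset\mathbb R^d$ is compact and nonempty, and $\mathcal P(\Omega)$ is the set of Borel probability measures on $\Omega$. We write $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$ and $t_+=\max\{t,0\}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $p$, and $\asymp$ means equality up to such constants.

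On the line, the Wasserstein distance $W_p$ is the $L^p(0,1)$ distance between quantile functions, and $W_1$ is also the $L^1(\mathbb R)$ distance between distribution functions. We identify a density with its measure.

We need the following standard approximation by prompts (compare [4]). A proof is included in Appendix A.1.

**Lemma 1.** *Let $\Omega\subset[0,1]^d$, $\mu\in\mathcal P(\Omega)$, $0<r\le1$ and $n=\lceil r^{-\max\{d,p\}}\rceil$. There are $x_1,\dots,x_n\in\Omega$, taking at most $Cr^{-d}$ distinct values, such that $W_p(\mu,\frac1n\sum_i\delta_{x_i})\le Cr$.*

## 2 Definitions and properties of the maps being compared

### 2.1 Lipschitz in-context maps and the modulus of stability

**Definition 1.** An in-context map is a continuous map $G:\mathcal P(\Omega)\times\Omega\to\mathbb R^{d'}$. We put $f_G(\mu)=G(\mu,\cdot)_\#\mu$. We call $G$ *$L$-Lipschitz* if
$$|G(\mu,x)-G(\nu,y)|\le L\big(W_p(\mu,\nu)+|x-y|\big)$$
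for all arguments, and *$L$-Lipschitz in the context* if this holds whenever $x=y$.

**Definition 2.** For two in-context maps, let
$$\|G-H\|_\infty=\max_{\mu,x}|G(\mu,x)-H(\mu,x)|,\qquad E_p(G,H)=\sup_{\mu\in\mathcal P(\Omega)}W_p(f_G(\mu),f_H(\mu)).$$
The *modulus of stability* is
$$\omega_{p,\Omega}(\epsilon)=\sup\big\{\|G-H\|_\infty:\ G,H\text{ are 1-Lipschitz},\ E_p(G,H)\le\epsilon\big\}.$$

Projecting the outputs onto a line increases neither $E_p$ nor the Lipschitz constants, and a suitable line preserves $\|G-H\|_\infty$. Hence the modulus does not depend on $d'$, and we take $d'=1$ except when discussing Vlasov flows.

Multiplying both maps by $t>0$ multiplies their Lipschitz constants, $E_p$ and $\|G-H\|_\infty$ by $t$. The choice $L=1$ is therefore a normalization. Our examples extend to the finite positive measures used in [7] by $G(s\mu,x)=G(\mu,x)$.

### 2.2 Reversing the order of tokens

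**Motivational observations.** The maps $s\mapsto s$ and $s\mapsto1-s$ send the uniform measure on $[0,1]$ to the same measure. We want this ambiguity to persist when the input changes. For a density $\rho$ with distribution function $F$, the maps $F$ and $1-F$ achieve this. They are steep where $\rho$ is concentrated, however, so they amplify the error made in replacing atoms by narrow bumps. The next lemma achieves the same with 1-Lipschitz maps. It is proved in Appendix A.2.

Call $(\rho,\theta)$ *admissible* if $\rho$ is a compactly supported probability density on $\mathbb R$ and $\theta$ is measurable with $0\le\theta\le\min\{\rho,1\}$.

**Lemma 2.** *To each admissible pair one can assign 1-Lipschitz maps $T^+,T^-:\mathbb R\to[0,1]$ such that:*

*(a) $T^+_\#\rho=T^-_\#\rho$.*

*(b) If $\rho=\theta=\mathbf 1_{[0,1]}$, then $T^+(s)=s$ and $T^-(s)=1-s$ on $[0,1]$.*

*If $\tilde T^\pm$ are the maps assigned to $(\tilde\rho,\tilde\theta)$, then also:*

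*(c) $\|T^\pm-\tilde T^\pm\|_\infty\le3\big(\|\rho-\tilde\rho\|_1+\|\theta-\tilde\theta\|_1\big)$.*

*(d) $\int|T^\pm-\tilde T^\pm|\,\rho\,ds\le3\big(W_1(\rho,\tilde\rho)+\|\theta-\tilde\theta\|_1\big)$.*

## 3 Main result

**Theorem 1.** *Let $\Omega=[0,1]^d$, $1\le p<\infty$ and*
$$\gamma=\begin{cases}d+2-d/p,& d\le p,\\ d+1,& p\le d\le p+1,\\ p+2,& d\ge p+1.\end{cases}$$
*If $d\ne p+1$, then for $0<\epsilon\le1/2$,*
$$c\,\epsilon^{1/\gamma}\le\omega_{p,\Omega}(\epsilon)\le C\,\epsilon^{1/\gamma}.$$
*If $d=p+1$, the same upper bound holds, and $\omega_{p,\Omega}(\epsilon)\ge c\,\big(\epsilon/\log^d(1/\epsilon)\big)^{1/\gamma}$.*

For the two most common distances, the exponent $1/\gamma$ is as follows.

| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $W_1$ | $1/2$ | $1/3$ (up to logarithms) | $1/3$ | $1/3$ |
| $W_2$ | $2/5$ | $1/3$ | $1/4$ (up to logarithms) | $1/4$ |

The upper bound combines two estimates. The first involves neither the dimension nor a Lipschitz bound in $x$.

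**Proposition 1.** *Let $\Omega$ be convex with diameter $D$, and let $G,H$ be $L$-Lipschitz in the context. If $E_p(G,H)\le\epsilon$, then*
$$\|G-H\|_\infty\le64\max\Big\{\epsilon,\ (LD)^{\frac{p+1}{p+2}}\,\epsilon^{\frac1{p+2}}\Big\}.$$

The second concerns arbitrary compact token sets, which is the setting of [7].

**Proposition 2.** *Let $\gamma_0=\max\{d+1,\ d+2-d/p\}$. For $0<\epsilon\le1/2$,*
$$\sup_{\Omega\subset[0,1]^d\text{ compact}}\omega_{p,\Omega}(\epsilon)\asymp\epsilon^{1/\gamma_0}.$$
*For $d\ge p$, the lower bound holds on a finite grid depending on $\epsilon$.*

If only $f_G$ has a bounded Lipschitz constant, no dimension-free exponent exists. This is so even on the cube, and even for the error averaged over the tokens of the input. The following is proved in Appendix C.

**Proposition 3.** *Let $\Omega=[0,1]^d$ and $p=1$. Let $\bar\omega(\epsilon)$ be the supremum of $\int|G(\mu,x)-H(\mu,x)|\,d\mu(x)$ over all $\mu$ and all real-valued in-context maps such that $f_G,f_H$ are 1-Lipschitz for $W_1$ and $E_1(G,H)\le\epsilon$. For $0<\epsilon\le1/2$,*
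$$c\,\epsilon^{1/(d+1)}\le\bar\omega(\epsilon)\le C\,\epsilon^{1/(d+2)}.$$

### 3.1 Sketch of the proof of Theorem 1: the upper bounds

Suppose that $G$ and $H$ differ by $\Delta$ at $(\mu,x)$. For Proposition 1, we add an atom of mass $a\approx\Delta^p$ at $x$ and move it along a segment. Its output under one of the maps travels a distance of order $\Delta$. Under the other map, different tokens must supply matching mass within distance $h\approx\epsilon/\Delta$ of this output. These tokens move too slowly to follow it, so about $\Delta/h$ disjoint groups of them are needed. The total mass is one, which gives $a\Delta/h\lesssim1$, that is, $\Delta^{p+2}\lesssim\epsilon$.

For Proposition 2, we approximate $\mu$ by a prompt, write each token twice, and add $x$ once. By parity, the two output distribution functions differ everywhere between the two outputs of $x$. The full proofs are in Appendices B.1 and B.2.

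### 3.2 Sketch of the proof of Theorem 1: the lower bounds

Let $\mu_0$ be uniform on a set $K$ of $N$ tokens, and let $g$ take the values $0,1/N,\dots,1-1/N$ on $K$. We smooth $g_\#\mu$ to a density $\rho_\mu$, apply Lemma 2, and set
$$G^\pm(\mu,x)=\big(r-W_p(\mu,\mu_0)\big)_+\,T^\pm_\mu(g(x)).\tag{1}$$
At $\mu_0$ these maps arrange the tokens in opposite orders on an interval of length $r$. Their push forwards differ by $O(r/N)$ on every input.

The difficulty is to keep (1) Lipschitz when $N$ is large. We smooth more strongly at tokens far from $K$, which carry little mass. It then suffices that $g$ be flat near $K$. Thus we need a function whose critical values nearly fill an interval. This is the phenomenon discovered by Whitney [19], and we use a finite version of the additive construction in [11]. It permits $N\asymp r^{-\min\{d,p+1\}}$, with a logarithmic loss when $d=p+1$.

For $d<p$ a different example does better: a light, distant atom is hidden among the outputs of a grid. The full proofs are in Appendices B.3–B.6.

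Dividing (1) by $r$ gives maps at distance at least one with $E_p=O(1/N)$. So continuity alone gives no modulus of stability.

## 4 Transformers and Vlasov flows

In this section $p=1$.

### 4.1 The lower bounds hold for transformers

By a *one-layer ReLU transformer* we mean a ReLU MLP, followed by one residual softmax attention layer and another ReLU MLP. The widths and the embedding dimension are unrestricted.

**Corollary 1.** *For every compact $\Omega$ and $\epsilon>0$, the supremum defining $\omega_{1,\Omega}(\epsilon)$ is unchanged if $G$ and $H$ are also required to be one-layer ReLU transformers. In particular, on $[0,1]^d$ with $d\ge3$ and $\epsilon\le1/2$, there are two such transformers, both 1-Lipschitz, with*
$$E_1(G,H)\le\epsilon\qquad\text{and}\qquad\|G-H\|_\infty\ge c\,\epsilon^{1/3}.$$

The proof is in Appendix A.3. Approximation that preserves the Lipschitz constant was established for a constrained architecture in [9]. We need only an elementary version.

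### 4.2 Vlasov flows are more stable

Let $V(t,\mu,x)\in\mathbb R^d$ be bounded, continuous and $\Lambda$-Lipschitz in $(\mu,x)$, for $x\in\mathbb R^d$ and compactly supported $\mu$. By Dobrushin's theory [6], the equation
$$\partial_t\mu_t+\operatorname{div}\big(V(t,\mu_t,\cdot)\,\mu_t\big)=0,\qquad \mu_t|_{t=0}=\mu,$$
has the solution $\mu_t=H_t(\mu)_\#\mu$, where $H_t$ is the characteristic flow. Gronwall's inequality shows that $H=H_1$ is $e^{2\Lambda}$-Lipschitz and satisfies, with $\lambda=e^{-\Lambda}$,
$$|H(\mu,x)-H(\mu,y)|\ge\lambda|x-y|.\tag{2}$$

It is enough that one of the two maps has property (2). The following is proved in Appendix A.4.

**Proposition 4.** *Let $\Omega=[0,1]^d$, let $G,H$ be $\mathbb R^d$-valued and $L$-Lipschitz in the context, and let $H$ satisfy (2) with $\lambda>0$. There are $C,\epsilon_0>0$, depending only on $d,L,\lambda$, such that*
$$E_1(G,H)\le\epsilon\le\epsilon_0\quad\Longrightarrow\quad\|G-H\|_\infty\le C\sqrt\epsilon.$$
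*The order $\sqrt\epsilon$ is attained by pairs of Vlasov flows with $\Lambda=1$.*

## 5 Conclusion and Discussion

A continuous in-context map is determined by its action on measures, but under a Lipschitz bound the dependence is only Hölder continuous. On a cube of dimension at least three, a $W_1$ accuracy of order $\Delta^3$ is sufficient, and in the worst case necessary, to guarantee token accuracy $\Delta$. The lower bounds persist when fewer input measures are observed. The upper bounds use control of the error on all inputs.

Two gaps remain. We do not know whether the logarithm at $d=p+1$ is necessary, and we have not determined the exact exponent in Proposition 3.

## A Proofs of the auxiliary results

### A.1 Proof of Lemma 1

Let $q=\max\{d,p\}$. Take a surjection $\Gamma:[0,1]\to[0,1]^d$ with $|\Gamma(s)-\Gamma(t)|\le C|s-t|^{1/d}$, such as the Hilbert curve. Push $\mu$ forward by the Borel map $x\mapsto\min\Gamma^{-1}(x)$, and let $\zeta$ be the quantile function of the result. Then $\Gamma\circ\zeta$ maps $(0,1)$ into $\Omega$ and has law $\mu$.

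Put $x_i=\Gamma(\zeta((i-\frac12)/n))$. The oscillations $\ell_i$ of $\zeta$ on the intervals $(\frac{i-1}n,\frac in)$ have sum at most one. Hence
$$W_q\Big(\mu,\frac1n\sum_i\delta_{x_i}\Big)^q\le\frac Cn\sum_i\ell_i^{q/d}\le\frac Cn\le Cr^q,$$
and $W_p\le W_q$. Finally, partition the cube into at most $Cr^{-d}$ cells of diameter at most $r$, and replace all the $x_i$ in a cell by one of them. ∎

### A.2 Proof of Lemma 2

We use [13, Theorem 3.1]: the operator sending $P\in L^2(0,1)$ to the right derivative of the convex envelope of $v\mapsto\int_0^vP$ does not increase $L^1$ or $L^\infty$ distances.

**Construction.** Let $F(s)=\int_{-\infty}^s\rho$ and $A(s)=\int_{-\infty}^s\theta$. The range of $F$ is $[0,1]$, and for $s\le s'$,
$$0\le A(s')-A(s)\le\min\{F(s')-F(s),\ s'-s\}.$$
Thus $U\circ F=A$ defines a nondecreasing 1-Lipschitz function $U$ on $[0,1]$ with $U(0)=0$. Put
$$P(v)=U(v)+(1-v)-U(1-v).$$
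Then $0\le P\le1$. For $a\le b$,
$$P(b)-P(a)=[U(b)-U(a)]+[U(1-a)-U(1-b)]-(b-a).$$
Each bracket is at most $b-a$, so $P(b)-P(a)$ is at most the smaller bracket.

Let $I(v)=\int_0^vP$, with convex envelope $I^{**}$. At an interior point $v$ of $[0,1]$ where $I^{**}=I$, every supporting line of $I^{**}$ also supports $I$, so it has slope $P(v)$. Off this contact set, $I^{**}$ is locally affine. Hence $I^{**}$ is differentiable on $(0,1)$, and its derivative $Q$ is continuous and nondecreasing. Comparison with the constant $1/2$ in the cited theorem gives $0\le Q\le1$. Extend $Q$ continuously to $[0,1]$.

For $v\le v'$ we have
$$0\le Q(v')-Q(v)\le\min\{U(v')-U(v),\ U(1-v)-U(1-v')\}.\tag{3}$$
By continuity it suffices to check this for $v,v'\in(0,1)$. If $[v,v']$ contains no contact point, then $Q(v')=Q(v)$. Otherwise, let $a\le b$ be its first and last contact points. Then $Q(v')-Q(v)=P(b)-P(a)$, and (3) follows from the monotonicity of $U$.

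Define $T^+=Q\circ F$ and $T^-=Q\circ(1-F)$. By (3),
$$|T^\pm(s')-T^\pm(s)|\le|A(s')-A(s)|\le|s'-s|.$$

**(a) and (b).** Both $F$ and $1-F$ push $\rho$ to the uniform measure on $[0,1]$, which gives (a). In case (b), the functions $U$, $P$ and $Q$ are the identity.

**(c).** Let $\eta=\|\rho-\tilde\rho\|_1+\|\theta-\tilde\theta\|_1$. For all $s$,
$$|U(F(s))-\tilde U(F(s))|\le|A(s)-\tilde A(s)|+|\tilde F(s)-F(s)|\le\eta.$$
So $\|Q-\tilde Q\|_\infty\le\|P-\tilde P\|_\infty\le2\eta$. Since $\tilde Q$ is 1-Lipschitz and $\|F-\tilde F\|_\infty\le\eta$, (c) follows.

**(d).** Now let $\eta=W_1(\rho,\tilde\rho)+\|\theta-\tilde\theta\|_1$, and let $\zeta,\tilde\zeta$ be the quantile functions of $\rho,\tilde\rho$. Since $F(\zeta(v))=v$, we have $U=A\circ\zeta$ on $(0,1)$. Therefore
$$\|U-\tilde U\|_1\le\|A-\tilde A\|_\infty+\|\zeta-\tilde\zeta\|_1\le\eta,$$
and $\|Q-\tilde Q\|_1\le2\eta$. Also $T^+(\zeta(v))=Q(v)$ and $T^-(\zeta(v))=Q(1-v)$. Hence
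$$\int|T^\pm-\tilde T^\pm|\rho\,ds=\|T^\pm\circ\zeta-\tilde T^\pm\circ\zeta\|_1\le\|Q-\tilde Q\|_1+\|\zeta-\tilde\zeta\|_1\le3\eta.\qquad∎$$

### A.3 Proof of Corollary 1

Let $\varphi$ be 1-Lipschitz on a compact metric space with metric $\mathsf d$. Let $\{z_j\}$ be a finite $\eta$-net, and let $\mathsf d'$ be a pseudometric with $\mathsf d-\eta\le\mathsf d'\le\mathsf d$. Then McShane's formula
$$z\mapsto\min_j\big(\varphi(z_j)+\mathsf d'(z,z_j)\big)\tag{4}$$
defines a 1-Lipschitz function lying between $\varphi-\eta$ and $\varphi+2\eta$.

First apply this on $\Omega$ with $\mathsf d'(x,y)=\max_e|\langle e,x-y\rangle|$, where $e$ runs over a fine finite set of unit vectors. Finite maxima and minima are computed by ReLU networks. Hence 1-Lipschitz ReLU networks are dense among the 1-Lipschitz functions on $\Omega$. By Kantorovich–Rubinstein duality and the Arzelà–Ascoli theorem, $W_1(\mu,\nu)$ is then approximated uniformly from below by $\max_{l\le m}|\langle\varphi_l,\mu-\nu\rangle|$, for finitely many such networks $\varphi_l$.

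Next apply (4) to a 1-Lipschitz $G$ on $\mathcal P(\Omega)\times\Omega$, using the sum of these two pseudometrics. We obtain a 1-Lipschitz approximation of the form
$$\Phi\big(x,\langle\varphi_1,\mu\rangle,\dots,\langle\varphi_m,\mu\rangle\big),$$
where $\Phi$ is a ReLU network. This is a one-layer ReLU transformer. The first MLP sends $x$ to $(x,(\varphi_l(x))_l,0)\in\mathbb R^{d+2m}$. Attention with zero query and key matrices adds the mean of the second block to the third. The last MLP evaluates $\Phi$.

Given a pair admitted in Definition 2, multiply it by $t<1$ and approximate both maps within $(1-t)\epsilon/2$. The new pair still has $E_1\le\epsilon$. Letting $t\to1$ proves the first claim, and Theorem 1 gives the second. ∎

### A.4 Proof of Proposition 4

Here constants may depend on $d,L,\lambda$. We may assume $\epsilon>0$. Fix $\kappa\in(0,\frac12]$ with $L(4+\sqrt d)\kappa\le\lambda/8$, and put
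$$r=\sqrt{8\epsilon/(\kappa\lambda)},\qquad\tau=r/\kappa,\qquad a=\kappa r.$$
Choose $\epsilon_0$ so that $\tau\le1$. Then $r\le1/2$.

Fix $(\mu,x)$. Let $\mu'$ be the law of $(1-\tau)X+\tau Y$, where $X\sim\mu$ and $Y$ is independent and uniform on $\Omega$. Then $W_1(\mu,\mu')\le\sqrt d\,\tau$, and the first marginal of $\mu'$ has density at most $1/\tau$. Let $y=G(\mu',x)$, and let $w\in\Omega$ minimize $|H(\mu',w)-y|$. By (2) and the triangle inequality,
$$|H(\mu',u)-y|\ge\tfrac\lambda2|u-w|\qquad(u\in\Omega).$$

Consider the open slab of points whose first coordinate is within $r$ of that of $w$. Its $\mu'$-mass is at most $2r/\tau=2\kappa$, and one of its two bounding hyperplanes meets the cube. Project the mass in the slab onto that hyperplane to obtain $\mu''$, and set $\nu=(1-a)\mu''+a\delta_x$. Then
$$L\,W_1(\nu,\mu')\le L(4+\sqrt d)\kappa r\le\lambda r/8.$$
Consequently $|H(\nu,u)-G(\nu,x)|\ge\lambda r/4$ for all $u\in\operatorname{supp}\mu''$.

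The measure $f_G(\nu)$ has mass at least $a$ at $G(\nu,x)$, so
$$\epsilon\ge a\min\{\lambda r/4,\ |G(\nu,x)-H(\nu,x)|\}.$$
Since $a\lambda r/4=2\epsilon$, we get $|G(\nu,x)-H(\nu,x)|\le\epsilon/a\le Cr$. As $W_1(\mu,\nu)\le Cr$, the estimate follows.

For sharpness, let $0<r\le1/2$. Compare the flow of the zero field with that of the 1-Lipschitz field
$$V(\mu,x)=\Big(r-|x-e_1|-\int|y|\,d\mu(y)\Big)_+e_1.$$
The measure $\delta_0$ is stationary, and in this context the token $e_1$ moves by $r(1-e^{-1})$ in unit time. If $V(\mu,\cdot)\not\equiv0$, then $\int|y|\,d\mu<r$, so $\mu(\{|y|\ge1/2\})\le2r$. Thus $\int|V(\mu,x)|\,d\mu(x)\le2r^2$ for every $\mu$. Integrating along the flow gives $E_1\le2r^2$. ∎

## B Proof of Theorem 1 and Propositions 1 and 2

### B.1 Part 1: the upper bound on convex sets

We may assume that the maps are real-valued, that $\epsilon,L,D>0$, and that
$$G(\mu,x_0)-H(\mu,x_0)=\Delta:=\|G-H\|_\infty>0.$$
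Put
$$b=\min\Big\{1,\frac\Delta{16LD}\Big\},\qquad a=b^p,\qquad h=\frac{2\epsilon}b.$$
Proposition 1 follows from the inequality
$$\Delta\,b^{p+1}\le64\,\epsilon.\tag{5}$$
If $h\ge\Delta/16$, then (5) is immediate. So assume $h<\Delta/16$, which implies $\epsilon<\Delta/4$.

The means of $f_G(\mu)$ and $f_H(\mu)$ differ by at most $\epsilon$. Hence some $x_1\in\Omega$ has $G(\mu,x_1)-H(\mu,x_1)\le\Delta/4$. For $t\in[0,1]$, let
$$x_t=(1-t)x_0+tx_1,\qquad\mu_t=(1-a)\mu+a\delta_{x_t},$$
and let $y(t)=G(\mu_t,x_t)$ and $z(t)=H(\mu_t,x_t)$. By the choice of $b$,
$$L\,W_p(\mu_t,\mu)\le\frac\Delta{16},\qquad L\,W_p(\mu_t,\mu_s)\le\frac\Delta{16}|t-s|.\tag{6}$$
Thus $y(0)-z(0)\ge7\Delta/8$ and $y(1)-z(1)\le3\Delta/8$.

Let $t_*$ be the first time at which $y-z=3\Delta/8$. Either $z(t_*)-z(0)\ge\Delta/4$ or $y(0)-y(t_*)\ge\Delta/4$. Replacing $(G,H)$ by $(-H,-G)$ exchanges these cases, so we assume the first.

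For $t\le t_*$, let
$$B_t=\{u\in\Omega:\ |G(\mu_t,u)-z(t)|\le h\}.$$
The measure $f_H(\mu_t)$ has mass at least $a$ at $z(t)$. An optimal coupling with $f_G(\mu_t)$ moves mass at most $(\epsilon/h)^p\le a/2$ farther than $h$. Hence $\mu_t(B_t)\ge a/2$. Since $y(t)-z(t)>h$, we have $x_t\notin B_t$, and therefore $\mu(B_t)\ge a/2$.

The continuous function $z(t)-z(0)-\Delta t/16$ vanishes at $0$ and is at least $3\Delta/16$ at $t_*$. For integers $0\le j\le\Delta/(16h)$, let $t_j\le t_*$ be the first time at which it equals $3hj$. For $i<j$ we have $t_i<t_j$ and
$$z(t_j)-z(t_i)\ge3h+\frac\Delta{16}(t_j-t_i).$$
By (6), a point of $B_{t_i}\cap B_{t_j}$ would give $z(t_j)-z(t_i)\le2h+\frac\Delta{16}(t_j-t_i)$. So the sets $B_{t_j}$ are disjoint. There are at least $\Delta/(16h)$ of them, whence $\frac\Delta{16h}\cdot\frac a2\le1$. This is (5). ∎

### B.2 Part 2: the upper bound on compact sets

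Let $\Omega\subset[0,1]^d$, and let $G,H$ be real-valued and 1-Lipschitz with $E_p(G,H)\le\epsilon$. Fix $(\mu,x)$ and apply Lemma 1 with $r=\epsilon^{1/\gamma_0}$. Set
$$\nu=\frac1{2n+1}\Big(\delta_x+2\sum_{i=1}^n\delta_{x_i}\Big).$$
Then $W_p(\mu,\nu)\le Cr+\sqrt d\,n^{-1/p}\le Cr$.

Let $y=G(\nu,x)$ and $z=H(\nu,x)$. We claim that $|y-z|\le Cr$, and by symmetry we may assume $y<z$. For $s\in(y,z)$, the mass of $(-\infty,s]$ is an odd multiple of $1/(2n+1)$ under $f_G(\nu)$ and an even multiple under $f_H(\nu)$.

The supports of these two measures cut $(y,z)$ into $m\le Cr^{-d}$ open intervals $I_j$. Under any coupling $(Y,Z)$ of the measures, $Y$ and $Z$ lie on opposite sides of $I_j$ with probability at least $1/(2n+1)$. Moreover, $|Y-Z|^p$ is at least the sum of $|I_j|^p$ over the intervals separating $Y$ and $Z$. Thus
$$\epsilon^p\ge\frac1{2n+1}\sum_j|I_j|^p\ge\frac{|y-z|^p}{(2n+1)\,m^{p-1}}.$$
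Since $\max\{d,p\}/p+d-d/p=\gamma_0-1$, we obtain $|y-z|\le C\epsilon r^{1-\gamma_0}=Cr$. Hence $|G(\mu,x)-H(\mu,x)|\le C\epsilon^{1/\gamma_0}$. ∎

### B.3 Part 3: two maps that order a prompt oppositely

**Lemma 3.** *Let $K=\{x_1,\dots,x_N\}\subset\Omega$, let $\mu_0$ be uniform on $K$, let $r>0$, and put $R(x)=1+\operatorname{dist}(x,K)/r$. Suppose that $g:\Omega\to[0,1]$ is $(C_0/r)$-Lipschitz, that $g(x_i)=(i-1)/N$, and that*
$$|g(x)-g(y)|\le\frac{C_0R(x)^p}N\,\frac{|x-y|}r\qquad\text{whenever }|x-y|<r.\tag{7}$$
*Then there are in-context maps $G^\pm$, with Lipschitz constant depending only on $C_0$ and $p$, such that $E_p(G^+,G^-)\le4r/N$ and*
$$G^+(\mu_0,x_i)=r\,\frac{i-1}N,\qquad G^-(\mu_0,x_i)=r-G^+(\mu_0,x_i).$$
*In particular, $\|G^+-G^-\|_\infty\ge r$.*

*Proof.* Let $\kappa_x$ be the uniform density on $I_x=[g(x),\,g(x)+R(x)/N]$. Then
$$\|\kappa_x-\kappa_y\|_1\le\frac{2|I_x\triangle I_y|}{|I_x|},\qquad|I_x\triangle I_y|\le2|g(x)-g(y)|+\frac{|x-y|}{Nr}.$$
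For $|x-y|<r$, condition (7) therefore gives
$$\|\kappa_x-\kappa_y\|_1\le(4C_0+2)\,R(x)^{p-1}\frac{|x-y|}r.\tag{8}$$
For $|x-y|\ge r$, (8) holds because its left side is at most $2$.

Put $\rho_\mu=\int\kappa_x\,d\mu(x)$. Let $T^\pm_\mu$ be the maps that Lemma 2 assigns to $(\rho_\mu,\min\{\rho_\mu,1\})$, and define $G^\pm$ by (1). Since $\rho_{\mu_0}=\mathbf 1_{[0,1]}$ almost everywhere, Lemma 2(b) gives the stated values at $\mu_0$.

Both maps vanish outside $\mathcal B=\{\mu:W_p(\mu,\mu_0)<r\}$. For $\mu\in\mathcal B$,
$$\|R\|_{L^p(\mu)}\le1+W_p(\mu,\mu_0)/r\le2.$$
Let $\mu\in\mathcal B$ and let $\nu$ be arbitrary. Integrating (8) against an optimal coupling and using Hölder's inequality, we find
$$\|\rho_\mu-\rho_\nu\|_1\le2^{p-1}(4C_0+2)\,W_p(\mu,\nu)/r.$$
By Lemma 2(c),
$$|G^\pm(\mu,x)-G^\pm(\nu,y)|\le W_p(\mu,\nu)+6r\|\rho_\mu-\rho_\nu\|_1+C_0|x-y|.$$
These two inequalities prove the Lipschitz bound.

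Finally, let $\mu\in\mathcal B$, let $X\sim\mu$, and let $\xi$ be independent and uniform on $[0,1]$. Then $Y=g(X)+\xi R(X)/N$ has density $\rho_\mu$, so $T^+_\mu(Y)$ and $T^-_\mu(Y)$ have the same law. Since $T^\pm_\mu$ are 1-Lipschitz,
$$\|T^\pm_\mu(g(X))-T^\pm_\mu(Y)\|_{L^p}\le2/N.$$
The prefactor in (1) is at most $r$, so $W_p(f_{G^+}(\mu),f_{G^-}(\mu))\le4r/N$. ∎

### B.4 Part 4: a function of Whitney type on the cube

Let $\Omega=[0,1]^d$ and $k=p+1$. For an integer $J\ge1$, put
$$M=2^J,\qquad N=2^{dJ},\qquad S=\sum_{j=1}^J2^{j(1-d/k)},\qquad r=\frac{N^{-1/k}}S.$$
Let $v_0<\dots<v_{M-1}$ be the numbers $\sum_{j=1}^J\beta_j2^{-dj}$ with digits $\beta_j\in\{0,1\}$. Exactly $2^{j-1}$ consecutive pairs first differ in digit $j$, and each such pair differs by at most $2^{-dj}$. Define
$$t_0=0,\qquad t_{m+1}-t_m=(v_{m+1}-v_m)^{1/k}/S.$$
Then $t_{M-1}\le1/2$. With $Z=\{t_0,\dots,t_{M-1}\}$, set
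$$u(t)=k\,2^pS^k\int_0^{\min\{t,\,t_{M-1}\}}\operatorname{dist}(s,Z)^p\,ds,\qquad t\in[0,1].$$
Over a gap of $Z$ of length $\ell$, the integral is $2^{-p}\ell^k/k$. Hence $u(t_m)=v_m$. Every gap has length at most $1/S$, so
$$0\le u'(t)\le\min\big\{kS,\ k\,2^pS^k\operatorname{dist}(t,Z)^p\big\}.\tag{9}$$

Let $K=Z^d$ and $g(x)=\sum_{l=1}^d2^{l-1}u(x^{(l)})$, where $x^{(l)}$ are the coordinates of $x$. On $K$, the function $g$ takes each value with a $J$-digit expansion in base $2^d$ exactly once. These values are $0,1/N,\dots,1-1/N$, and $0\le g\le1$ on the cube.

By (9), $g$ is Lipschitz with constant $CS\le C/r$. If $|x-y|<r$, each coordinate of each point of the segment $[x,y]$ is within $rR(x)$ of $Z$. So (9) and $S^kr^k=1/N$ give
$$|g(x)-g(y)|\le CS^kr^pR(x)^p|x-y|=\frac{CR(x)^p}N\,\frac{|x-y|}r.$$

Lemma 3 now yields $C$-Lipschitz maps at distance at least $r$ with $E_p\le4r/N$. There are three cases:

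- If $d>k$, then $S\asymp1$, and $r/N\asymp r^{p+2}$.
- If $d<k$, then $S\asymp N^{1/d-1/k}$, and $r/N\asymp r^{d+1}$.
- If $d=k$, then $S=J$, and $r/N=J^dr^{d+1}$ with $J\asymp\log(N/r)$.

### B.5 Part 5: examples built on a grid

For an integer $M\ge1$, let $N=M^d$ and $r=1/(8M)$. Enumerate
$$K=\{0,4r,\dots,4r(M-1)\}^d=\{x_1,\dots,x_N\},$$
and let $\mu_0$ be uniform on $K$. Define
$$g(x)=\sum_{i=1}^N\frac{i-1}N\min\big\{1,\ (2-|x-x_i|/r)_+\big\}.$$
This function is $(1/r)$-Lipschitz, takes values in $[0,1]$, and equals $(i-1)/N$ on the ball $B(x_i,r)$.

**The token set $\Omega=K$.** Condition (7) is trivial here. Lemma 3 gives $C$-Lipschitz maps at distance at least $r$ with $E_p\le Cr^{d+1}$.

**Weights on the cube.** For $\mu\in\mathcal P([0,1]^d)$, put
$$\phi_i(x)=(1-|x-x_i|/r)_+,\qquad m_i=\min\{1/N,\ \langle\phi_i,\mu\rangle\},\qquad\theta_\mu=\sum_iNm_i\mathbf 1_{[\frac{i-1}N,\frac iN)}.$$
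The $\phi_i$ have disjoint supports, so every sum $\sum_i\pm\phi_i$ is $(1/r)$-Lipschitz. Therefore
$$\|\theta_\mu-\theta_\nu\|_1\le\sum_i|\langle\phi_i,\mu-\nu\rangle|\le W_1(\mu,\nu)/r.\tag{10}$$

**The token set $\Omega=[0,1]^d$ with $d\le p$.** Let $x_*=(1,\dots,1)$ and $B_*=B(x_*,1/4)$. Then $\operatorname{dist}(B_*,K)\ge1/4+4r$, so $g$ vanishes on $B_*$. Put
$$\tilde g(x)=g(x)+(1-4|x-x_*|)_+,\qquad A_\mu(s)=\int_0^s\theta_\mu,\qquad\chi(\mu)=(r-W_p(\mu,\mu_0))_+,$$
and define
$$G(\mu,x)=\chi(\mu)A_\mu(g(x)),\qquad H(\mu,x)=\chi(\mu)A_\mu(\tilde g(x)).$$
By (10), these maps are 2-Lipschitz. They differ by $r$ at $(\mu_0,x_*)$.

Suppose $\chi(\mu)>0$. Since $d\le p$,
$$\mu(B_*)\le(4r)^p=(2M)^{-p}\le1/N.$$
Let $\sigma=(A_\mu\circ g)_\#\mu$ and $\tilde\sigma=(A_\mu\circ\tilde g)_\#\mu$, with distribution functions $F$ and $\tilde F$. As $g=\tilde g$ outside $B_*$,
$$\|F-\tilde F\|_\infty\le1/N,\qquad W_1(\sigma,\tilde\sigma)\le(4r)^p.$$

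Write $a_0=0$ and $a_i=m_1+\dots+m_i$. Both measures are supported in $[0,a_N]$ and dominate $\sum_im_i\delta_{a_{i-1}}$. Let $0\le s\le a_N-2/N$. The intervals $[a_{i-1},a_i]$ have lengths $m_i\le1/N$, so those with $a_{i-1}\in(s,s+2/N]$ cover $(s+1/N,s+2/N)$. Hence both measures give mass at least $1/N$ to $(s,s+2/N]$. It follows that
$$\tilde F(s)\le F(s+2/N),\qquad F(s)\le\tilde F(s+2/N).$$
For all other $s$ these inequalities are trivial.

Thus the quantile functions differ by at most $2/N$, and
$$W_p(\sigma,\tilde\sigma)^p\le(2/N)^{p-1}(4r)^p.$$
Multiplying the outputs by $\chi(\mu)\le r$ gives $E_p(G,H)\le8r^2N^{1/p-1}\le Cr^{d+2-d/p}$.

### B.6 Completion of the proofs

Part 1 proves Proposition 1. Since $\gamma=\min\{p+2,\gamma_0\}$, Parts 1 and 2 give the upper bounds in Theorem 1 and Proposition 2.

For the lower bound in Theorem 1, use the example on the cube from Part 5 when $d\le p$, and Part 4 when $d>p$. For Proposition 2, use the same example on the cube when $d\le p$, and the token set $K$ of Part 5 when $d\ge p$.

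In each case, dividing the maps by a constant makes them 1-Lipschitz. This gives the claimed bound along a sequence of values of $\epsilon$ that tends to zero with bounded consecutive ratios. The moduli are nondecreasing in $\epsilon$, so after decreasing $c$ the bounds hold for all $\epsilon\in(0,1/2]$. ∎

## C Loss of the dimension-free exponent when only the map between measures has a Lipschitz bound

We prove Proposition 3. Here $p=1$ and $\Omega=[0,1]^d$.

**The lower bound.** Take $r,N,\mu_0,g,\theta_\mu$ from Appendix B.5, with $M$ even. Let $\xi$ be uniform on $[0,1/N]$, and let $\rho_\mu$ be the density of $g(X)+\xi$, where $X\sim\mu$ is independent of $\xi$. On $(\frac{i-1}N,\frac iN)$ we have $\rho_\mu\ge N\mu(B(x_i,r))\ge\theta_\mu$, so $(\rho_\mu,\theta_\mu)$ is admissible. With the maps of Lemma 2, define
$$G^\pm(\mu,x)=r\,\mathbb E\,T^\pm_\mu(g(x)+\xi).$$
These maps are continuous by Lemma 2(c), (10), and the bound $\|\rho_\mu-\rho_\nu\|_1\le2NW_1(\mu,\nu)/r$.

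Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$, independent of $\xi$. Then $W_1(\rho_\mu,\rho_\nu)\le W_1(\mu,\nu)/r$. By Lemma 2(d) and (10),
$$\mathbb E|G^\pm(\mu,X)-G^\pm(\nu,Y)|\le r\int|T^\pm_\mu-T^\pm_\nu|\rho_\mu\,ds+r\,\mathbb E|g(X)-g(Y)|\le7\,W_1(\mu,\nu).$$
So $f_{G^+}$ and $f_{G^-}$ are 7-Lipschitz.

Next, $|G^\pm(\mu,X)-rT^\pm_\mu(g(X)+\xi)|\le r/N$. Lemma 2(a) therefore gives $E_1(G^+,G^-)\le2r/N\le Cr^{d+1}$. By Lemma 2(b),
$$\int|G^+(\mu_0,x)-G^-(\mu_0,x)|\,d\mu_0(x)=\frac rN\sum_{i=1}^N\Big|\frac{2i-1}N-1\Big|=\frac r2.$$
The lower bound follows as in Appendix B.6.

**The upper bound.** We first prove an estimate in the spirit of [12]. If $G$ is continuous and $f_G$ is 1-Lipschitz, then every coupling $\pi$ of $\mu$ and $\nu$ satisfies
$$\int|G(\mu,x)-G(\nu,x')|\,d\pi\le\int|x-x'|\,d\pi.\tag{11}$$
By uniform continuity of $G$, it suffices to treat finite sums $\pi=\sum_ia_i\delta_{(x_i,x_i')}$. Put
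$$x_i(t)=(1-t)x_i+tx_i',\qquad\mu_t=\sum_ia_i\delta_{x_i(t)},\qquad y_i(t)=G(\mu_t,x_i(t)).$$
Fix $t$. For $s$ close to $t$, the point of $\operatorname{supp}f_G(\mu_t)$ nearest to $y_i(s)$ is $y_i(t)$. Hence
$$\sum_ia_i|y_i(s)-y_i(t)|\le W_1(f_G(\mu_s),f_G(\mu_t))\le|s-t|\sum_ia_i|x_i-x_i'|.$$
A curve that satisfies the same pointwise Lipschitz bound at every point of an interval satisfies it globally. This proves (11).

Now let $G,H,\mu$ be as in the proposition, and let $r=\epsilon^{1/(d+2)}$. Take $\nu=\frac1n\sum_l\delta_{x_l}$ from Lemma 1, so that $n\le2r^{-d}$. Put $\Delta_l=G(\nu,x_l)-H(\nu,x_l)$. By (11),
$$\int|G(\mu,x)-H(\mu,x)|\,d\mu\le Cr+\max_l|\Delta_l|.\tag{12}$$

Fix $i\ne j$, and let $\nu'=\nu+t(\delta_{x_i}-\delta_{x_j})$ with $t=r/(2n)$. The coupling that moves only the mass $t$ leaves at least $1/(2n)$ of each token in place. So (11) gives
$$\sum_l|G(\nu',x_l)-G(\nu,x_l)|\le\sqrt d\,r,$$
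and the same holds for $H$. Let $\Sigma$ be the union of the $2n$ closed intervals joining these old and new outputs. Then $|\Sigma|\le2\sqrt d\,r$.

Put $\psi_l(s)=\mathbf 1_{\{H(\nu,x_l)\le s\}}-\mathbf 1_{\{G(\nu,x_l)\le s\}}$, so that $\int\psi_l=\Delta_l$. Let $\Psi$ be the distribution function of $f_H(\nu)$ minus that of $f_G(\nu)$, and define $\Psi'$ likewise for $\nu'$. Both have $L^1$ norm at most $\epsilon$. Outside $\Sigma$ we have $\Psi'-\Psi=t(\psi_i-\psi_j)$. Therefore
$$|\Delta_i-\Delta_j|\le2\epsilon/t+2|\Sigma|\le Cr.$$
The average of the $\Delta_l$ is the difference of the means of $f_G(\nu)$ and $f_H(\nu)$, so its absolute value is at most $\epsilon\le r$. Hence $\max_l|\Delta_l|\le Cr$, and (12) completes the proof. ∎
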